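# ON THE RELATIVE PERFORMANCE OF MEDIAN AND MEAN SMOOTHERS FOR ARBITRARY IMAGES OF BOUNDED CONTRAST

Claude

*Autonomous unpublished manuscript*

An image on a periodic $d$-dimensional grid is observed with i.i.d. errors, and the median smoother is compared with the mean smoother having the same symmetric kernel weights. No smoothness of the image is assumed. Suppose that the errors are symmetric, with finite variance, finite Fisher information and positive density at zero, and that the range of the image is at most $\rho\ge1$ noise standard deviations. It is shown that the ratio of the pixel-averaged mean square errors, median to mean, lies between $c\rho^{-3}$ and $C\rho^{2/5}$ for every such image, sample size and window size. For normal errors and cubic windows both exponents are best possible, and the extreme ratios are found, up to constants, for each window size. For fixed $\rho$ and large windows, the order of the $L^p$ risk at every image is also found for quantile smoothers and M-smoothers with bounded monotone score, under regularity conditions which allow skewed and heavy-tailed errors.

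*Key words and phrases.* Median smoother, relative efficiency, M-estimation, strong converse inequality, edge preservation.

## 1. Introduction

Suppose that an image or regression function $T$ is observed on a $d$-dimensional grid in the form

$$Y_x=T(x)+\sigma\varepsilon_x. \tag{1.1}$$

Two standard estimators of $T$ are the local mean and the local median. Härdle and Gasser (1984) analysed local M-estimators with a smooth score, and Truong (1989) and Chaudhuri (1991) obtained optimal rates for local medians and local quantile fits. Koch (1996) considered images with two bounded derivatives, and gave a bound for the mean square error of the median which has the same order as that for the mean.

The median also has a reputation for preserving edges [see Gallagher and Wise (1981) and Justusson (1981)]. Arias-Castro and Donoho (2009) showed that, at a fixed noise level, the two smoothers nevertheless have the same worst-case rate over piecewise Lipschitz images in one and two dimensions. They also showed that the median can do better when the edges are well separated and $\sigma\to0$.

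Each of these comparisons is made through a bound over a smoothness class. Such bounds leave open whether there are images, such as textures, thin lines or sets with fractal boundaries, on which one smoother beats the other by an order of magnitude. For linear smoothers one knows which functions are estimated at a given rate [see Kerkyacharian and Picard (1993)], and the bias obeys a strong converse inequality [see Ditzian and Ivanov (1993) and Ditzian and Prymak (2010)]. We know of no such inequality for the median. Brown, Cai and Zhou (2008) use medians of small bins to reduce robust regression to Gaussian regression, but they work over Besov classes.

Here we compare the two smoothers image by image. We assume a periodic grid, common symmetric kernel weights and i.i.d. symmetric errors satisfying A3 and A4 below. If the window has about $K$ pixels and the range of $T$ is at most $\rho\sigma$, where $\rho\ge1$, we prove that the mean square errors, averaged over the pixels, satisfy

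$$\frac{c}{\rho^2\min(\rho,K^{1/2})}\le\frac{\mathrm{MSE}(\text{median})}{\mathrm{MSE}(\text{mean})}\le C\min(K,\,1+\rho^{1/2}K^{-1/4}). \tag{1.2}$$

Thus at bounded contrast no image separates the two smoothers by more than a constant factor. For normal errors and cubic windows, both sides of (1.2) are attained up to constants for every $\rho$, every window size and every dimension.

The main difficulty is the left-hand inequality. The bias of the median is a nonlinear function of the image, and one must exclude cancellations which the mean does not share. We do so by testing the equation for the bias against differences taken over about $\rho$ window widths. This is a variant of the difference quotient method of Nirenberg (1955).

A second argument, modelled on that of Choquet and Deny (1960), does without symmetry of the errors, at the price of constants whose dependence on $\rho$ is not tracked. Under A3 and A5 below, and for large windows, it shows that an M-smoother with bounded monotone score has the same order of $L^p$ risk, at every image, as the mean smoother has under normal errors.

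Section 2 fixes the model and Section 3 states the results. Section 4 gives examples and discusses the scope of the results, and Section 5 contains the proofs.

## 2. The image model and the smoothers

*The true image $T$.* Let $\mathscr G_n=(\mathbb Z/n\mathbb Z)^d$ and $N=n^d$. An image is any function $T:\mathscr G_n\to\mathbb R$. We regard it as a periodic function on $\mathbb Z^d$, which removes boundary effects. Our only assumption on $T$ concerns its contrast.

**A1.** $\max T-\min T\le\rho\sigma$, where $\rho\ge1$.

The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to the uniform probability on $\mathscr G_n$, and $\|\cdot\|=\|\cdot\|_2$. We write $\delta_ug(x)=g(x+u)-g(x)$.

*The weights $\alpha$.* For $k\ge1$ put $Q_k=\{-k,\dots,k\}^d$ and $K=(2k+1)^d$. Fix an integer $\lambda\ge1$.

**A2.** We have $2\lambda k<n$, $\alpha_u=\alpha_{-u}$, $\sum_u\alpha_u=1$ and
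$$\lambda^{-1}1_{Q_k}(u)\le K\alpha_u\le\lambda1_{Q_{\lambda k}}(u).$$

This covers cubic and spherical windows and the usual nonnegative kernels of compact support. The case $\lambda=1$ gives *uniform weights*. Put $Ag(x)=\sum_u\alpha_ug(x+u)$.

*The noise $\varepsilon$.* The data are given by (1.1) for $x\in\mathscr G_n$.

**A3.** The $\varepsilon_x$ are i.i.d. with an absolutely continuous density $f$, and $I=\int(f')^2/f<\infty$.

**A4.** The density $f$ is symmetric, $f(0)>0$ and $\mathbb E\varepsilon^2=1$.

*The smoothers.* The mean smoother is $\overline T=AY$. For a bounded nondecreasing function $\psi$ which takes both signs, put

$$H(x,z)=\sum_u\alpha_u\psi\{(Y_{x+u}-z)/\sigma\},\qquad\Psi(t)=\mathbb E\psi(t+\varepsilon).$$

The M-smoother $\widehat T^\psi(x)$ is the midpoint of $\sup\{z:H(x,z)>0\}$ and $\inf\{z:H(x,z)<0\}$. The median smoother $\widehat T$ corresponds to $\psi=\operatorname{sign}$. For general $\psi$ we replace A4 by the following assumption.

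**A5.** $\mathbb E|\varepsilon|^a<\infty$ for some $a>0$. The function $\Psi$ vanishes at $0$, has a continuous and strictly positive derivative on $\mathbb R$, and is twice differentiable at $0$.

For the $q$-quantile smoother, $\psi(t)=q-1\{t<0\}$. Given A3, the conditions on $\Psi$ then hold if $0$ is the $q$-quantile of $f$ and $f$ is positive everywhere and differentiable at $0$.

*Measures of performance.* For an estimator $S$ and $1\le p<\infty$, put

$$R_p(S)=\Big\{N^{-1}\sum_x\mathbb E|S(x)-T(x)|^p\Big\}^{1/p},\qquad\mathrm{MSE}(S)=R_2(S)^2.$$

Put $b=\|AT-T\|$. Under A2–A4,

$$\mathrm{MSE}(\overline T)=b^2+\sigma^2\sum_u\alpha_u^2,\qquad\lambda^{-d}\le K\sum_u\alpha_u^2\le\lambda. \tag{2.1}$$

## 3. Results

Unless otherwise stated, $c$ and $C$ denote positive constants which depend only on $d$, $\lambda$ and $f$. We write $\asymp$ for two-sided bounds with such constants. The propositions are stated for $\sigma=1$. They concern the operator

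$$LT(x)=\mathbb EH\{x,T(x)\}=\sum_u\alpha_u\Psi\{\delta_uT(x)\},$$

which is the nonlinear counterpart of $AT-T$. The first is a converse inequality for $L$.

**PROPOSITION 1.** *Assume A1 and A2. Let $\Psi$ be odd and nondecreasing, and suppose that, for some $\kappa\in(0,1]$, $\Psi(s)-\Psi(t)\ge\kappa(s-t)$ whenever $-\kappa\le t\le s\le\kappa$. Then, with $C$ depending only on $d$, $\lambda$ and $\kappa$,*

$$b^2\le C\rho^3\|LT\|^2\qquad\text{and}\qquad b^2\le C\rho^2\|LT\|.$$

The second bounds the error of the median from both sides.

**PROPOSITION 2.** *Assume A1–A4, and let $\psi=\operatorname{sign}$. Then*

$$c\{\|LT\|^2+K^{-1}\}\le\mathrm{MSE}(\widehat T)\le C\Big[b^2+\min\Big\{1,\frac{1+(\rho b)^{1/2}}K\Big\}\Big].$$

Together they lead to our main result. Put

$$\Gamma=\rho^2\min(\rho,K^{1/2}),\qquad\Lambda=\min(K,\,1+\rho^{1/2}K^{-1/4}).$$

**THEOREM 3.** (i) *Under A1–A4,*

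$$c\,\Gamma^{-1}\le\frac{\mathrm{MSE}(\widehat T)}{\mathrm{MSE}(\overline T)}\le C\Lambda. \tag{3.1}$$

(ii) *Let the errors be normal and the weights uniform. For every $d\ge1$, $k\ge1$ and $\rho\ge1$ there are $n>2k$ and an image satisfying A1 for which the ratio in (3.1) is at most $C\Gamma^{-1}$. There are also $n>2k$ and an image satisfying A1 for which it is at least $c\Lambda$.*

The largest value of $\Gamma$ over $k$ is $\rho^3$. That of $\Lambda$ is of order $\rho^{2/5}$, and this order is reached when $K\asymp\rho^{2/5}$.

At bounded contrast, Theorem 3 gives the order of the error at each image in terms of its second modulus of smoothness,

$$\omega(T,k)=\max_{u\in Q_k}\|T(\cdot+u)-2T+T(\cdot-u)\|.$$

**COROLLARY 4.** *Assume A1–A4, and let the constants depend also on $\rho$. Then*

$$\mathrm{MSE}(\widehat T)\asymp\omega(T,k)^2+\sigma^2/K. \tag{3.2}$$

*If $s^2$ is the variance of the values of $T$ over $\mathscr G_n$, then, whatever the window size,*

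$$\mathrm{MSE}(\widehat T)\ge c\,s^{2d/(4+d)}(\sigma^2/N)^{4/(4+d)}. \tag{3.3}$$

When the image varies little within a window, the constants can be identified. No rate is required for this variation.

**THEOREM 5.** *Assume A2–A4 with $d$, $\lambda$ and $f$ fixed. Consider a sequence of problems in which $k\to\infty$ and $\max_{u\in Q_{\lambda k}}\|\delta_uT\|_\infty/\sigma\to0$. Then*

$$\mathrm{MSE}(\widehat T)=\Big\{b^2+\frac{\sigma^2\sum_u\alpha_u^2}{4f(0)^2}\Big\}\{1+o(1)\}.$$

For normal errors of fixed variance and any fixed continuous periodic image, sampled with $k\to\infty$ and $k/n\to0$, the ratio in (3.1) therefore has all its limit points in $[1,\pi/2]$.

We now drop the symmetry of the errors. In the next two results the constants may depend also on $\rho$, $p$ and the score.

**PROPOSITION 6.** *Assume A1 and A2, and let $\Psi$ be as in A5. Then, for $1\le p\le\infty$,*

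$$\|LT\|_p\asymp\|AT-T\|_p.$$

**THEOREM 7.** *Assume A1–A3 and A5, and let $1\le p<\infty$. There is a constant $K_0$ such that, for $K\ge K_0$,*

$$R_p(\widehat T^\psi)\asymp\|AT-T\|_p+\sigma K^{-1/2}$$

*and*

$$\max_x\mathbb E\{\widehat T^\psi(x)-T(x)\}^2\asymp\|AT-T\|_\infty^2+\sigma^2K^{-1}.$$

The right-hand sides are the orders of the same risks for the mean smoother under normal errors.

## 4. Discussion and examples

EXAMPLE 1 (A smooth image). Assume A2–A4 with $\sigma$ fixed. Let $T(x)=\tau(x/n)$, where $\tau$ is a nonconstant $C^2$ function on the unit torus. Then $\omega(T,k)=O(k^2/n^2)$. By Corollary 4, the smallest MSE over $k$ is of exact order $N^{-4/(4+d)}$ in every dimension.

EXAMPLE 2 (A binary image). Under the same assumptions, let $T$ take the values $0$ and $1$. Then $|\delta_u\delta_{-u}T|=|\delta_uT|+|\delta_{-u}T|$. Hence $\omega(T,k)^2$ has the order of the largest proportion of pixels changed by a shift $u\in Q_k$, however irregular the edges are. For a ball of radius $n/4$ this proportion is of order $k/n$, and the smallest MSE is of order $n^{-d/(d+1)}$. For $d=1,2$ these are the rates of Arias-Castro and Donoho (2009).

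EXAMPLE 3 (Skewed errors). When $d\ge5$ and the errors are not symmetric, the median can gain more than any power of $\rho$. Take $\sigma=1$, uniform weights and a smooth density satisfying A3 and A5 for $\psi=\operatorname{sign}$, with $\gamma=\Psi''(0)/\Psi'(0)\ne0$. For large $R$ and $s\in\mathbb R^d$, put

$$U(s)=1+R^{d-2}(1+|s|^2)^{(2-d)/2},\qquad\tau=\gamma^{-1}\log U.$$

Let $w=(1+|s|)^{-1}$ and $z=\min\{1,(R/|s|)^{d-2}\}$. The derivatives of $\tau$ of order $j=1,2,3$ are $O(zw^j)$, uniformly in $R$, and

$$\Delta\tau+\gamma|\nabla\tau|^2=\Delta U/(\gamma U)=O(zw^4).$$

For $T(x)=\tau(x/k)$ and $a_k=(k+1)/(6k)$, Taylor expansion gives

$$AT-T=a_k\Delta\tau+O(zw^3),$$
$$LT=\Psi'(0)a_k(\Delta\tau+\gamma|\nabla\tau|^2)+O(zw^3)=O(zw^3).$$

Now $|\Delta\tau|\asymp w^2$ for $C\le|s|\le R$, and the integral of $w^4$ over this set is of order $R^{d-4}$. In contrast, $\int z^2w^6=O(R^{d-5})$. To make the image periodic, multiply $\tau$ by a smooth cutoff at scale $R^2$. This adds $O(R^{-4})$ to the integral which bounds $(LT)^2$.

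The image varies by $O(1)$ within each window, so the zero $m(x)$ of $\mathbb EH(x,\cdot)$ satisfies $|m-T|\le C|LT|$, with $C$ free of $R$. Let $k\to\infty$ with $n/k$ fixed, and apply Lemma 9(ii) below. The lower limit of $\mathrm{MSE}(\overline T)/\mathrm{MSE}(\widehat T)$ is then at least $cR$, while the contrast is of order $\log R$.

*Dependence on contrast.* The two sides of (3.1) have different causes. The median loses on steep ramps, where few pixels in the window are close enough to the central value to affect it. It gains most on a jump placed in the middle of a gradually steepening ramp. Both bounds change form at $\rho=K^{1/2}$. Below this threshold the median is never worse than the mean by more than a constant which is free of $\rho$.

*Dependence on dimension.* The factors $\Gamma$ and $\Lambda$ involve $d$ only through $K$, and Example 1 shows no change of rate at $d=4$. The change found by Koch (1996) comes from a term $n^{-2}$. That term concerns points between the pixels, where her estimator takes its value at the nearest pixel. In Example 1, multilinear interpolation of $\widehat T$ has integrated mean square error at most $2\,\mathrm{MSE}(\widehat T)+O(n^{-4})$, and so removes the term.

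*Choice of window.* The bounds $c\rho^{-3}$ and $C\rho^{2/5}$ survive minimization over $k$ and maximization over any class of images satisfying A1. At bounded contrast, a window size which is optimal for one smoother is thus optimal for the other up to a constant factor. Also, any lower bound for the mean smoother over such a class holds for the median smoother up to a constant. The sharpness in Theorem 3(ii) is asserted only for a common window.

*Scope.* Our risks are averages or maxima over the pixels, and our errors are identically distributed. Koch (1996) works at a single point and lets the error law vary with position, so her result is not formally contained in ours. We also treat only one pass of the smoother. Arias-Castro and Donoho (2009) show that two passes at different scales can improve the rate.

## 5. Proofs

By equivariance we take $\sigma=1$ and, under A1, $0\le T\le\rho$. We write $\operatorname{av}$ for an unweighted average over a finite set. We use the implications

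$$\widehat T^\psi(x)>z\ \Rightarrow\ H(x,z)\ge0,\qquad H(x,z)>0\ \Rightarrow\ \widehat T^\psi(x)\ge z,$$

and their mirror images. Under A3, $f$ is bounded and continuous, since $\int|f'|\le I^{1/2}$.

**LEMMA 8.** *Assume A2. Let $S$ be a convolution operator on $\mathscr G_n$ whose multiplier is bounded in modulus by $C\min(1,k^2|\xi|^2)$ at the grid frequencies $\xi\in[-\pi,\pi]^d$. Then $\|ST\|\le C'b$. Furthermore,*

$$4b^2=\sum_{u,v}\alpha_u\alpha_v\|\delta_u\delta_vT\|^2,\qquad\max_{u,v\in Q_{\lambda k}}\|\delta_u\delta_vT\|\asymp b\asymp\omega(T,k). \tag{5.1}$$

PROOF. The normalized Dirichlet kernel of order $k$ has modulus at most $1-c\min(1,k^2t^2)$ for $|t|\le\pi$. The multiplier of $T\mapsto T-AT$ therefore satisfies

$$\sum_u\alpha_u(1-\cos u\cdot\xi)\ge\lambda^{-1}\operatorname*{av}_{u\in Q_k}(1-\cos u\cdot\xi)\ge c\min(1,k^2|\xi|^2).$$

Parseval's identity gives the first assertion and the identity in (5.1), and hence the first equivalence and $\omega(T,k)\le Cb$.

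Each $u\in Q_{\lambda k}$ is a sum of $\lambda$ elements $u_j$ of $Q_k$, and $|e^{iu\cdot\xi}-1|^2\le\lambda\sum_j|e^{iu_j\cdot\xi}-1|^2$. Thus $\|\delta_u\delta_{-u}T\|\le\lambda^2\omega(T,k)$. Since $T-AT=\frac12\sum_u\alpha_u\delta_u\delta_{-u}T$, we obtain $b\le C\omega(T,k)$. □

PROOF OF PROPOSITION 1. Let $\varphi(t)=(1+t^2)^{1/2}-1$. Apart from the additive constant, this is one of the functions by which Koch (1996) approximates $|t|$. It is even and convex, and

$$\varphi(t)\le\min(t^2,|t|),\qquad t^2\le(2+|t|)\varphi(t). \tag{5.2}$$

With $t=\sinh s>0$, the derivative of $\varphi^{1/2}$ is $\cosh(s/2)/(\sqrt2\cosh s)$, which decreases. So $\varphi^{1/2}$ is concave on $[0,\infty)$ and subadditive on $\mathbb R$. By Minkowski's inequality,

$$\Omega(u,v)=\|\varphi(\delta_u\delta_vT)\|_1^{1/2}$$

is subadditive in each argument.

Let $j=\lceil2d\lambda\rho/\kappa\rceil$, and let $P$ denote averaging over $Q_{jk}$. For $u\in Q_{\lambda k}$ we have $|P\delta_uT|\le d\lambda\rho/(2j)\le\kappa/2$. Put

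$$\Omega_*=\max\{\Omega(u,v):u\in Q_k,\ v\in Q_{jk}\}.$$

Since $\Psi$ is odd and $\alpha$ is symmetric, for any function $h$ on $\mathscr G_n$,

$$\langle LT,h\rangle=-\tfrac12\sum_u\alpha_u\langle\Psi(\delta_uT),\delta_uh\rangle. \tag{5.3}$$

We take $h=P^2T-T$. Fix $u\in Q_{\lambda k}$ and write $g=\delta_uT$. As $P$ is self-adjoint and preserves averages,

$$\begin{aligned}-\langle\Psi(g),\delta_uh\rangle&=\operatorname*{av}_x\big[P\{\Psi(g)g\}-P\Psi(g)\,Pg\big](x)\\&=\operatorname*{av}_x\operatorname*{av}_{v\in Q_{jk}}\big[\Psi\{g(x+v)\}-\Psi\{Pg(x)\}\big]\big[g(x+v)-Pg(x)\big]\\&\ge c\operatorname*{av}_x\operatorname*{av}_{v\in Q_{jk}}\varphi\{g(x+v)-Pg(x)\}\\&\ge\frac c4\operatorname*{av}_{v,v'\in Q_{jk}}\Omega(u,v-v')^2.\end{aligned}$$

The first inequality holds because $|\Psi(s)-\Psi(t)|\ge\kappa\min(|s-t|,\kappa/2)$ when $|t|\le\kappa/2$. The second follows from the subadditivity of $\varphi^{1/2}$.

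Each point of a centred cube $Q$ is the sum of two points of $Q$ in at least $2^{-d}|Q|$ ways. This has two consequences. The last average is at least $2^{-d}\operatorname{av}_{v\in Q_{jk}}\Omega(u,v)^2$. Also, any nonnegative subadditive function $q$ satisfies $\max_Qq^2\le2^{d+2}\operatorname{av}_Qq^2$. Applying this in each argument of $\Omega$, and using A2, we find that

$$\langle LT,h\rangle\ge c\,\Omega_*^2. \tag{5.4}$$

We next bound $\|h\|$. Any $v\in Q_{jk}$ is a sum of $j$ elements $u_i$ of $Q_k$. So $X=j^{-1}\delta_v\delta_{-v}T$ is an average of translates of the functions $\delta_{u_i}\delta_{-v}T$. Moreover $|X|\le2\rho/j\le1$. By (5.2) and Jensen's inequality,

$$\|X\|^2\le3\|\varphi(X)\|_1\le3\Omega_*^2.$$

Since $T-PT=\frac12\operatorname{av}_v\delta_v\delta_{-v}T$, we get $\|h\|\le2\|PT-T\|\le\sqrt3\,j\Omega_*$. Now (5.4) gives

$$\Omega_*\le C\rho\|LT\|.$$

For $u,v\in Q_{\lambda k}$ we have $\Omega(u,v)\le\lambda^2\Omega_*$ and $|\delta_u\delta_vT|\le2\rho$. By (5.1) and (5.2), $b^2\le C\rho\,\Omega_*^2\le C\rho^3\|LT\|^2$.

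For the second inequality, take $h=T$ in (5.3). Since $t\Psi(t)\ge\kappa^2t^2/\rho$ for $|t|\le\rho$,

$$\rho\|LT\|\ge-\langle LT,T\rangle\ge c\rho^{-1}\sum_u\alpha_u\|\delta_uT\|^2\ge c\rho^{-1}b^2.\qquad\square$$

The next two lemmas concern the smoother at a single pixel.

**LEMMA 9.** *Assume A2 and A3.*

(i) *For every $x$, $\mathbb P\{|\widehat T^\psi(x)-T(x)|\ge cK^{-1/2}\}\ge1/4$.*

(ii) *Let $\mathbb E|\varepsilon|^a<\infty$ for some $a>0$. Suppose that a number $m$ and the values of $T$ on $x+Q_{\lambda k}$ lie in an interval of length $\rho$, and that*

$$\pm\mathbb EH(x,m\pm t)\le-c_0\min(t,1)\quad\text{for }t>0.$$

*Then $\mathbb E|\widehat T^\psi(x)-m|^p\le CK^{-p/2}$ for $K\ge K_0$. Here $C$ and $K_0$ depend also on $\psi$, $c_0$, $\rho$ and $p$.*

PROOF. (i) We have $\int\{f^{1/2}(z)-f^{1/2}(z-t)\}^2dz\le It^2/4$, and squared Hellinger distances are subadditive over products. So adding $t=(\lambda^dKI)^{-1/2}$ to all observations in the window changes their law by at most $1/2$ in total variation. It also adds $t$ to $Z=\widehat T^\psi(x)-T(x)$. The events $|Z|<t/2$ and $|Z+t|<t/2$ are disjoint, and their probabilities differ by at most $1/2$. The first therefore has probability at most $3/4$.

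(ii) The score is bounded, and it is bounded away from zero on a negative half-line. Hence, for large $t$, the event $H(x,m+t)\ge0$ requires at least $cK$ errors in the window to exceed $t/2$. The other tail is treated in the same way. So there is a constant $t_2\ge2$ such that

$$\mathbb P\{|\widehat T^\psi(x)-m|>t\}\le2\cdot2^{\lambda^dK}(Ct^{-a})^{cK}\le t^{-c'K}\quad\text{for }t\ge t_2.$$

For $t\le t_2$, Hoeffding's inequality bounds this probability by $2\exp(-cKt^2)$. Integration against $pt^{p-1}$ completes the proof. □

For $g\in\mathbb R^d$ and $t>0$, put

$$a_u=g\cdot u,\qquad\nu(t)=\#\{u\in Q_k:|a_u|\le t\},\qquad W_t=\{u\in Q_{\lambda k}:|a_u|\le t\}.$$

For integers $j\ge1$ and $s\ge0$,

$$\#\{u\in Q_{jk}:|a_u|\le s\}\le(2j)^d(1+2s/t)\,\nu(t). \tag{5.5}$$

To see this, cut $Q_{jk}$ into at most $(2j)^d$ boxes of side at most $k$, and cut $[-s,s]$ into at most $1+2s/t$ intervals of length at most $t$. Two points which share a box and an interval differ by a point counted in $\nu(t)$.

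**LEMMA 10.** *Assume A2–A4. Let $Z$ be the median, with weights $\alpha_u$, of the variables $a_u+r_u+\varepsilon_u$, where the $r_u$ are constants. Put*

$$M=\sup_{t\ge1}\Big(\operatorname*{av}_{u\in W_t}|r_u|^{3/2}\Big)^{2/3}.$$

*Then $\mathbb EZ^2\le C\{M^2+1/\nu(1)\}$, uniformly in $g$.*

PROOF. For $q\in\{0,1,3/2\}$, $t\ge1$ and nonincreasing $h\ge0$,

$$\sum_{u\in Q_{\lambda k}}|r_u|^qh(|a_u|)\le CM^q\nu(t)\Big\{h(0)+t^{-1}\int_0^\infty h\Big\}. \tag{5.6}$$

For $h=1_{[0,s]}$ this follows from (5.5) and Hölder's inequality on $W_{\max(s,1)}$. The general case follows by integrating over the level sets of $h$. By symmetry it suffices to bound $\int_0^\infty t\,\mathbb P(Z>t)\,dt$.

*Large $t$.* Let $t\ge t_0=C_0(1+M)$, where $C_0\ge1$ is chosen below. By the symmetry of $\alpha$, the indices with $a_u>t/2$ have total weight at most $\frac12-\nu(t/2)/(2\lambda K)$. Hence, almost surely on $\{Z>t\}$, at least $\nu(t/2)/(2\lambda^2)\ge c_1\nu(t)$ indices satisfy $a_u\le t/2$ and $r_u+\varepsilon_u>t-a_u$. For these, $t-a_u\ge(t+|a_u|)/3$, so $|r_u|$ or $|\varepsilon_u|$ exceeds $(t+|a_u|)/6$.

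By (5.6), at most $C\nu(t)(M/t)^{3/2}$ indices have $|r_u|$ this large. The number with $|\varepsilon_u|$ this large is a sum of independent indicators, with mean

$$\mu\le C\nu(t)\,t^{-1}\,\mathbb E(|\varepsilon|;\,6|\varepsilon|>t).$$

Choose $C_0$ so that both bounds are at most $c_1\nu(t)/3$. Chebyshev's inequality then gives $\mathbb P(Z>t)\le C\mu/\nu(t)^2$. Therefore

$$\int_{t_0}^\infty t\,\mathbb P(Z>t)\,dt\le\frac C{\nu(1)}\int_0^\infty\mathbb E(|\varepsilon|;\,6|\varepsilon|>t)\,dt\le\frac{C'}{\nu(1)}.$$

*Small $t$.* The integral over $[0,t_0]$ is at most $t_0^2$. This suffices unless $M$ is smaller than a constant of our choice, so we may assume that it is, and in particular that $M\le1$.

Choose $t_1\in(0,1]$ with $f\ge f(0)/2$ on $[-2t_1,2t_1]$. For $0<t\le t_1$, put

$$S=K\sum_u\alpha_u\operatorname{sign}(a_u+r_u+\varepsilon_u-t).$$

We have $\sum_u\alpha_u\Psi(a_u)=0$ and $\Psi'=2f$. Hence, by (5.5),

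$$K\sum_u\alpha_u\Psi(a_u-t)\le-\lambda^{-1}f(0)\,t\,\nu(t_1)\le-ct\nu(1).$$

By (5.6), at most $CM^{3/2}\nu(1)$ indices have $|r_u|>(1+|a_u|)/2$. For every other index, all points between $a_u-t$ and $a_u+r_u-t$ have modulus at least $z_u=(|a_u|-3)_+/2$. For such an index, the presence of $r_u$ changes the mean of the sign by at most $2|r_u|f^*(z_u)$, where $f^*(z)=\sup_{|y|\ge z}f(y)$. The variance of the sign is at most $4\mathbb P(|\varepsilon|\ge z_u)$.

Now $\int_0^\infty f^*\le\int_0^\infty z|f'(z)|\,dz\le I^{1/2}$. Thus (5.6) gives

$$\mathbb ES\le(CM-ct)\nu(1),\qquad\operatorname{var}S\le C\nu(1).$$

By Bernstein's inequality there is a constant $C_1$ such that

$$\mathbb P(Z>t)\le\exp\{-ct^2\nu(1)\}\quad\text{for }C_1M\le t\le t_1.$$

We may assume that $C_1M\le t_1$. On $[t_1,t_0]$ we use the bound at $t_1$, together with $t_0\le2C_0$. The integral over $[0,t_0]$ is then at most $C\{M^2+1/\nu(1)\}$. □

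PROOF OF PROPOSITION 2. For the lower bound, fix $x$. By Lemma 9(i) we need only consider the case $|LT(x)|\ge K^{-1/2}$. Say $l=LT(x)$ is positive, and put $t=l/(4\sup f)$. The variable $H\{x,T(x)+t\}$ has mean at least $l/2$ and variance at most $\lambda/K\le\lambda l^2$. By Cantelli's inequality it is positive with probability at least $1/(1+4\lambda)$. Hence $\mathbb E\{\widehat T(x)-T(x)\}^2\ge cl^2$, and we average over $x$.

For the upper bound we approximate $T$ locally by affine functions. Let $e_1,\dots,e_d$ be the coordinate vectors. For $y\in\mathscr G_n$, let $g_y$ have components $k^{-1}\delta_{ke_j}T(y)$, and put

$$r_y(v)=\{T(y+v)-T(y)-g_y\cdot v\}\,1\{v\in Q_{(\lambda+1)k}\}.$$

For $v\in Q_k$ we have $\widehat T(y+v)-T(y+v)=Z-r_y(v)$, where $Z$ is as in Lemma 10 with $g=g_y$ and $r_u=r_y(v+u)$. Write $M_y(v)$ and $\nu_y$ for the quantities in that lemma.

For fixed $y$, the sets $W_t$ are nested and symmetric, and $|W_t+W_t+W_t|\le C|W_t|$ by (5.5). The Vitali covering argument shows that their maximal operator on $\mathbb Z^d$ is of weak type $(1,1)$. By interpolation it is bounded on $\ell^{4/3}$, with a constant free of $g_y$ and $k$ [see Chapter I of Stein (1970)]. Applied to $|r_y|^{3/2}$, this gives $\sum_vM_y(v)^2\le C\sum_vr_y(v)^2$.

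Averaging Lemma 10 over $v\in Q_k$ and $y\in\mathscr G_n$, we obtain

$$\mathrm{MSE}(\widehat T)\le\frac CK\sum_{v\in Q_{(\lambda+1)k}}\operatorname*{av}_yr_y(v)^2+C\operatorname*{av}_y\frac1{\nu_y(1)}. \tag{5.7}$$

For fixed $v$, the function $y\mapsto r_y(v)$ is obtained from $T$ by the multiplier

$$e^{iv\cdot\xi}-1-\sum_j(v_j/k)(e^{ik\xi_j}-1),$$

whose modulus is at most $C\min(1,k^2|\xi|^2)$. By Lemma 8, the first term of (5.7) is at most $Cb^2$.

For the second term, $\nu_y(1)\ge1$, and (5.5) with $j=1$ gives

$$K\le C\Big\{1+\sum_i|\delta_{ke_i}T(y)|\Big\}\nu_y(1).$$

Finally, $\|\delta_uT\|^2=\langle T,\delta_u\delta_{-u}T\rangle\le C\rho b$ for $u\in Q_k$, and the result follows. □

PROOF OF THEOREM 3(i). Under A3 and A4, Proposition 1 applies to the median, with $\kappa$ depending only on $f$. Since $\|LT\|\le K^{1/2}(\|LT\|^2+K^{-1})$, it gives

$$b^2\le C\Gamma(\|LT\|^2+K^{-1}).$$

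The left-hand inequality now follows from Proposition 2 and (2.1). The right-hand inequality follows from the same two results, because $1\le K(b^2+K^{-1})$ and

$$(\rho b)^{1/2}K^{-1}=\rho^{1/2}K^{-1/4}(b^2)^{1/4}(K^{-1})^{3/4}\le\rho^{1/2}K^{-1/4}(b^2+K^{-1}).\qquad\square$$

PROOF OF THEOREM 3(ii). Write $K=2\ell+1$ and $w=(1,2k+1,\dots,(2k+1)^{d-1})$. The map $u\mapsto w\cdot u$ takes $Q_k$ one-to-one onto $\{-\ell,\dots,\ell\}$. It also takes the uniform law on $\mathscr G_n$ to that on $\mathbb Z/n\mathbb Z$. So, for $n>2\ell$, each smoother has the same MSE at the image $T_1(w\cdot x)$ as it has at the one-dimensional image $T_1$ with a window of $K$ points. We may therefore take $d=1$ and $k=\ell$. At a given pixel $y$ we write $\theta_u=\delta_uT(y)$ and $Z=\widehat T(y)-T(y)$.

*An image on which the median loses.* If $\Lambda\le12$, take $T=0$ and use Lemma 9(i). Otherwise put $G=\Lambda/2$, so that $6\le G\le K$ and $G^2K^{1/2}\le\rho$. Let

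$$n=\lceil GK^{3/2}\rceil,\qquad T(y)=\tfrac12G^2K^{1/2}\sin(2\pi y/n).$$

Then $b\le CG^2K^{5/2}/n^2\le CK^{-1/2}$, so $\mathrm{MSE}(\overline T)\le C/K$.

Put $g=G/K\in[1/K,1]$. For $|y|\le n/12$, all increments $\theta_{u+1}-\theta_u$ in the window lie in $[cg,Cg]$. Hence $\sum_uf(z-\theta_u)\le C/g$ for all $z$, and at least $c/g$ indices have $|\theta_u|\le1$. The density of $Z$ at $z$ is

$$\sum_uf(z-\theta_u)\,\mathbb P\{\theta_v+\varepsilon_v>z\text{ for exactly }\ell\text{ indices }v\ne u\}.$$

A sum of independent indicators with variance $V$ has characteristic function bounded by $\exp\{-V(1-\cos s)\}$. Its atoms are therefore at most $C(1+V)^{-1/2}$. Here $1+V\ge c/g$ when $|z|\le1$, so the density of $Z$ is at most $Cg^{-1/2}$ on $[-1,1]$. Thus $\mathbb EZ^2\ge cg$ at these pixels, and $\mathrm{MSE}(\widehat T)\ge c\Lambda/K$.

*An image on which the median gains.* Put $D=\lfloor\min(\rho,K^{1/2})\rfloor$ and $n=16D\ell$. Label the pixels by the half-integers, and let $T$ be the odd function of period $n$ given by

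$$T(y)=\frac\rho4+h(y),\qquad h(y)=\frac D4\sin^{1/4}(2\pi y/n),\qquad0<y<n/2.$$

It satisfies A1. The function $h$ is concave and $h(0)=0$, so $h$ is subadditive. For $0<y<\ell$,

$$T(y+\ell)+T(y-\ell)-2T(y)=-\frac\rho2+h(y+\ell)-h(\ell-y)-2h(y)\le-\frac\rho2.$$

By Lemma 8, $\mathrm{MSE}(\overline T)\ge b^2\ge c\rho^2/D$. It now suffices to prove $\mathrm{MSE}(\widehat T)\le CD^{-2}$. By the symmetries of $T$, this amounts to

$$\sum_{0<y<n/4}\mathbb EZ^2\le Cn/D^2. \tag{5.8}$$

If $n/8\le y<n/4$, the window lies in $[n/16,5n/16]$. On the window, $T$ is within $C/D$ of an affine function whose slope is at most $C/\ell$ in modulus. Lemma 10 gives $\mathbb EZ^2\le C(D^{-2}+K^{-1})\le C'D^{-2}$, as required.

Now let $0<y<n/8$, so that $T$ is increasing on the window. Put $B=h(y)$ and $g=B/y$. On $(0,3n/16]$ we have $h(s)\asymp D(s/n)^{1/4}$, $h'(s)\asymp h(s)/s$ and $|h''(s)|\le Ch(s)/s^2$. It follows that $g\ge c/\ell$. For $1\le u\le\ell$, concavity gives $\theta_u\le gu$, and

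$$\begin{aligned}&|\theta_{\pm u}|\ge cgu,\quad|\theta_u+\theta_{-u}|\le Cgu^2/y&&\text{if }u\le y/2,\\&|\theta_{\pm u}|\ge cB(u/y)^{1/4}&&\text{if }u>y/2.\end{aligned}$$

For $u>y$, the bound on $\theta_{-u}$ uses $|\theta_{-u}|\ge h(y)+h(u-y)\ge h(u)$.

Suppose first that $B\ge B_0$, where $B_0\ge1$ is a large constant. We have $\sum_{u\ge1}\exp\{-cB^2(u/y)^{1/2}\}\le Cy/B^4=C/(gB^3)$. The preceding bounds therefore give

$$\sum_ue^{-\theta_u^2/4}\le C\Big(1+\frac1g\Big) \tag{5.9}$$

and, on pairing $u$ with $-u$,

$$\Big|\sum_u\Psi(\theta_u)\Big|\le\frac{Cg}y\sum_{u\ge1}u^2e^{-cg^2u^2}+\frac C{gB^3}\le\frac{C'}{gB}. \tag{5.10}$$

If $Z>t\ge0$, then the error at some index $u\le0$ exceeds $t+|\theta_u|$. The lower tail is similar, so (5.9) gives

$$\mathbb P(|Z|>t)\le C(1+1/g)e^{-t^2/2}. \tag{5.11}$$

For $g\ge1$ this yields $\mathbb EZ^2\le Cg$.

For $g<1$, at least $c/g$ indices have $|\theta_u|\le1$. Let $0\le t\le1$. By (5.9) and (5.10), $\sum_u\operatorname{sign}(\theta_u+\varepsilon_u-t)$ has mean at most $(C/B-ct)/g$ and variance at most $C/g$. The corresponding bounds hold at $-t$. If $B_0$ is large enough, Bernstein's inequality gives

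$$\mathbb P(|Z|>t)\le2e^{-ct^2/g}\quad\text{for }B_0/B\le t\le1.$$

For $t>1$, the geometric mean of $2e^{-c/g}$ and the bound (5.11) is at most $Cge^{-t^2/4}$. Thus, for all $g$,

$$\mathbb EZ^2\le C(B^{-2}+g).$$

The sum of $B^{-2}$ over $0<y<n/8$ is at most $Cn/D^2$. The sum of $g$ is at most $CD$, and $D\le n/D^2$ because $D^2\le3\ell$.

It remains to treat the pixels with $B<B_0$. These are half-integers in $(0,Cn/D^4)$, so there are at most $2Cn/D^4$ of them. Monotonicity of $T$ on the window gives $|Z|\le\max_u|\varepsilon_u|$, and A1 gives $|Z|\le\rho+|\operatorname{med}_u\varepsilon_u|$. Hence $\mathbb EZ^2\le C\min(K,\rho^2)\le C'D^2$ at each of them. This proves (5.8). □

PROOF OF COROLLARY 4. Theorem 3(i), (2.1) and Lemma 8 give (3.2). Every nonzero grid frequency has $|\xi|\ge2\pi/n$, so Lemma 8 also gives $b\ge cs(k/n)^2$. The sum $s^2(k/n)^4+k^{-d}$ is at least the geometric mean of its terms with weights $d/(4+d)$ and $4/(4+d)$. This is (3.3). □

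PROOF OF THEOREM 5. All $o(1)$ terms below are uniform in $x$ and $u$. Let $m(x)$ be the zero of $\mathbb EH(x,\cdot)$. It lies between the extreme values of $T$ in the window. Write $\delta_uT(x)=a_u+s_u$, where $a_u$ is odd in $u$ and $s_u=-\frac12\delta_u\delta_{-u}T(x)$. Since $\sum_u\alpha_u\Psi(a_u)=0$,

$$0=\sum_u\alpha_u\big[\Psi\{a_u+s_u+T(x)-m(x)\}-\Psi(a_u)\big].$$

All arguments tend to zero, and $\Psi'=2f$ is continuous. So $m(x)-T(x)$ is an average of the $s_u$ with weights $\alpha_u\{1+o(1)\}$. Since $\sum_u\alpha_us_u=AT(x)-T(x)$, Lemma 8 gives $\|m-AT\|\le o(1)\,b$. Hence $\|m-T\|=b\{1+o(1)\}$.

Put $v^2=\sum_u\alpha_u^2/\{4f(0)^2\}$. For fixed $t$, the variable $H\{x,m(x)+tv\}/(\sum_u\alpha_u^2)^{1/2}$ has mean $-t+o(1)$ and variance $1+o(1)$. By the Berry–Esseen theorem, $\{\widehat T(x)-m(x)\}/v$ converges in law to a standard normal variable, uniformly in $x$. Its fourth moment is bounded, by Lemma 9(ii) with $\rho=1$. Its mean is therefore $o(1)$ and its second moment is $1+o(1)$. Thus

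$$\mathbb E\{\widehat T(x)-T(x)\}^2=[\{m(x)-T(x)\}^2+v^2]\{1+o(1)\},$$

and we average over $x$. □

Proposition 6 requires two further lemmas. The first uses the coupling of Mineka (1973) to obtain a discrete form of the Gagliardo–Nirenberg inequality. Put $V(g)=\sum_u\alpha_u(\delta_ug)^2$.

**LEMMA 11.** *Assume A2.*

(i) *For $u\in Q_{\lambda k}$ and $j\ge0$, the kernel of $\delta_uA^j$ has $\ell^1$ norm at most $C(j+1)^{-1/2}$.*

(ii) *For $1\le p\le\infty$ and any function $g$ on $\mathscr G_n$,*

$$\|V(g)\|_p\le C_p(\max g-\min g)\|Ag-g\|_p.$$

PROOF. (i) By the triangle inequality we may take $u\in Q_k$. Let $\mu$ be the uniform law on $Q_k\cap(Q_k-u)$. Then $\alpha\ge\beta\{\mu+\mu(\cdot-u)\}/2$, where $\beta=2^{-d}/\lambda$. So a step with law $\alpha$ is, with probability $\beta$, a step with law $\mu$ plus $u$ times a fair coin.

Let $J$ of the first $j$ steps be of this kind. Given everything except the coins, the position is a constant plus $u$ times a binomial $(J,\frac12)$ variable. Its law is within $C(J+1)^{-1/2}$, in $\ell^1$, of its translate by $u$. Finally, $\mathbb E(J+1)^{-1}\le\{\beta(j+1)\}^{-1}$.

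(ii) By homogeneity, take $0\le g\le1$, and put $h=g-Ag$. For $p=1$ we have $\|V(g)\|_1=2\langle g,h\rangle\le2\|h\|_1$. For $p>1$ and $u\in Q_{\lambda k}$, write

$$\delta_ug=\delta_uA^jg+\sum_{i<j}\delta_uA^ih.$$

Given $s\in(0,1]$, part (i) lets us choose $j\le Cs^{-2}$ so that the first term is at most $s/3$ in modulus. The kernel in the second term then has $\ell^1$ norm at most $C/s$. So the part of $h$ with modulus at most $cs^2$ contributes at most $s/3$. Markov's inequality, applied to the remaining part, gives

$$N^{-1}\#\{x:|\delta_ug(x)|>s\}\le Cs^{-2}\big\|h\,1\{|h|>cs^2\}\big\|_1.$$

This shows at once that $\|\delta_ug\|_\infty^2\le C\|h\|_\infty$. For $1<p<\infty$, integration against $2ps^{2p-1}$ gives $\|(\delta_ug)^2\|_p\le C_p\|h\|_p$. Now average over $u$. □

From here on the constants may depend on $\rho$, $p$ and the score. Let $m(x)\in[0,\rho]$ be the solution of

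$$\sum_u\alpha_u\Psi\{T(x+u)-m(x)\}=0. \tag{5.12}$$

Since $\Psi'\asymp1$ on $[-\rho,\rho]$,

$$|m(x)-T(x)|\asymp|LT(x)|. \tag{5.13}$$

The next lemma says that $m$ is nearly constant wherever $LT$ is locally small. It is a quantitative, nonlinear version of the theorem of Choquet and Deny (1960).

**LEMMA 12.** *Under the assumptions of Proposition 6, let $\eta>0$. There are $\zeta>0$ and an integer $J$, depending only on $\eta$, $d$, $\lambda$, $\Psi$ and $\rho$, with the following property. If $A|LT|\le\zeta$ on $x+Q_{Jk}$, then $|\delta_vm(x)|\le\eta$ for all $v\in Q_{\lambda k}$.*

PROOF. Fix $v$, and let $g$ be either of the functions $\pm\delta_vm$. Subtract (5.12) at $y$ from (5.12) at $y+v$. The mean value theorem gives

$$\delta_vm(y)=\sum_u\pi_y(u)\,\delta_vT(y+u).$$

Here $\pi_y$ is a probability with $\beta\alpha_u\le\pi_y(u)\le\alpha_u/\beta$, for a constant $\beta\in(0,1]$. By (5.13) and the hypothesis,

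$$\Big|g(y)-\sum_u\pi_y(u)g(y+u)\Big|\le C\zeta\quad\text{for }y\in x+Q_{(J-\lambda)k}. \tag{5.14}$$

By Lemma 11(i), we can fix $j\ge1$ so that $|A^jg|\le\eta/2$ everywhere. With $C$ as in (5.14), put

$$\eta'=\beta^j\eta/4,\qquad\zeta=\eta'/(Cj),\qquad J=\lambda+j\lambda(\lfloor\rho/\eta'\rfloor+1).$$

Suppose that $g(y)\ge\eta$ and that (5.14) holds throughout $y+Q_{j\lambda k}$. Let $g^*$ be the maximum of $g$ on this cube, and put $h=g^*-g$. Then $h\ge0$ on the cube, so $h\ge\beta Ah-C\zeta$ on $y+Q_{(j-1)\lambda k}$. Iterating $j$ times, we obtain

$$h(y)\ge\beta^jA^jh(y)-Cj\zeta\ge\beta^j\eta/2-\eta'=\eta'.$$

So the cube contains a point at which $g\ge g(y)+\eta'$.

If $g(x)>\eta$, the choice of $J$ allows us to repeat this step $\lfloor\rho/\eta'\rfloor+1$ times, starting from $x$. This contradicts $|g|\le\rho$. □

PROOF OF PROPOSITION 6. We may assume that $\Psi'(0)=1$. Then $|\Psi(t)-t|\le Ct^2$ on $[-\rho,\rho]$, so $|LT|\le|AT-T|+CV(T)$. Lemma 11(ii) gives $\|LT\|_p\le C\|AT-T\|_p$.

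For the converse we remove the quadratic term of $\Psi$ by the Hopf–Cole substitution. Put $\gamma=\Psi''(0)$ and $E(t)=(e^{\gamma t}-1)/\gamma$, with $E(t)=t$ if $\gamma=0$. Then $r(t)=E(t)-\Psi(t)$ is $o(t^2)$ as $t\to0$. The function $U=E(T)$ satisfies $\delta_uU=e^{\gamma T}E(\delta_uT)$, and so

$$AU-U=e^{\gamma T}\Big\{LT+\sum_u\alpha_ur(\delta_uT)\Big\}.$$

Taylor expansion of $E^{-1}$ gives $|AT-T|\le C|AU-U|+CV(U)$. Applying Lemma 11(ii) to $U$, we find that

$$\|AT-T\|_p\le C\|AU-U\|_p\le C'(\|LT\|_p+\|F\|_p), \tag{5.15}$$

where $F=\sum_u\alpha_u|r(\delta_uT)|$.

Given $\epsilon>0$, choose $\eta$ so that $|r(t)|\le\epsilon t^2$ for $|t|\le2\eta$. Take $\zeta$ and $J$ from Lemma 12, and let $P$ denote averaging over $Q_{(J+\lambda)k}$.

If the hypothesis of Lemma 12 holds at $x$, then $|\delta_uT(x)|>2\eta$ forces $|m-T|(x)+|m-T|(x+u)>\eta$. Since $r$ is bounded on $[-\rho,\rho]$, (5.13) gives

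$$F(x)\le\epsilon V(T)(x)+C_\epsilon\{|LT|+A|LT|\}(x).$$

If the hypothesis fails at $x$, then $P|LT|(x)\ge c_\epsilon$, and so $F(x)\le C_\epsilon P|LT|(x)$.

The operators $A$ and $P$ are contractions in every $L^p$. By Lemma 11(ii), therefore,

$$\|F\|_p\le C\epsilon\|AT-T\|_p+C_\epsilon\|LT\|_p.$$

Neither this $C$ nor the constants in (5.15) depend on $\epsilon$. For small $\epsilon$ the first term can be absorbed into the left-hand side of (5.15). □

PROOF OF THEOREM 7. By A5, Lemma 9(ii) applies with $m=m(x)$. Put $\Delta(x)=\{\mathbb E|\widehat T^\psi(x)-T(x)|^p\}^{1/p}$. For $K\ge K_0$, the two parts of Lemma 9 give

$$\Delta(x)\ge cK^{-1/2},\qquad\big|\Delta(x)-|m(x)-T(x)|\big|\le CK^{-1/2}.$$

With (5.13), these imply that $\Delta(x)\asymp|LT(x)|+K^{-1/2}$ at every pixel. The first assertion follows by taking $L^p$ norms and applying Proposition 6. The second follows from the pointwise relation for $p=2$, by taking the maximum over $x$ and applying Proposition 6 with $p=\infty$. □
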